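\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\textsf{OPT}\xspace}
\newcommand{\Step}{\textsf{StepFlush}\xspace}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{A $2^{(\log k)^{1/5-o(1)}}$ Lower Bound for\\ Dependency-Aware Online Caching with Bypassing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dependency-aware caching, the items form a directed acyclic graph, and a cache of size $k$ must be closed under taking descendants.
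For the variant in which a request may be bypassed at unit cost, Dallot, Jafari Fesharaki, Pacut and Schmid gave a randomized $O(\sqrt{k\log k})$-competitive algorithm.
We study how far this bound can be lowered.

First, we prove that every randomized algorithm for this variant has competitive ratio at least
$2^{\Omega((\log k)^{1/5}/(\log\log k)^{2/5})}$.
The bound is unconditional and holds against the oblivious adversary.
It uses unit costs, unit sizes and a fixed two-layer graph with $(1+o(1))k$ items.

Second, we let the offline algorithm have a cache of size $h\le k$, and write $\Lambda=k/(k-h+1)$.
When $\Lambda\ge8$ and $k\ge\Lambda^{\Lambda}$, we show that the optimal ratio with bypassing is $\Theta(\Lambda)$, for deterministic and randomized algorithms alike.
In classic caching, randomization reduces the ratio from $\Lambda$ to $O(\log\Lambda)$.
\end{abstract}

\section{Introduction}

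Randomization is very effective in online caching.
With a cache of size $k$, it lowers the optimal competitive ratio from $k$ to $\Theta(\log k)$~\cite{ST85,FKL91}.
A logarithmic ratio is still possible when a request may be \emph{bypassed}, that is, served from slow memory for a fee~\cite{EILN15}.
Dallot et al.~\cite{DJPS24} obtained it also when the items have \emph{dependencies}, so that an item can be cached only together with its descendants in a given directed acyclic graph.

For the model with both features, however, their bound is $O(\sqrt{k\log k})$.
Since each feature alone is harmless, one may suspect that a better algorithm would come close to $O(\log k)$.
We show that this is impossible: even the logarithm of the optimal ratio grows as a power of $\log k$.

The usual lower bounds for caching hide a page that will not be requested, and eliminate the candidates one by one.
The probability of a surviving candidate can double only logarithmically often, which limits this method.
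We instead hide a large \emph{set} of items that is cheap to leave out of the cache, because few requests depend on it.
The set is built from words of a Reed--Muller code.
A round of requests reveals very little about these words, yet it is expensive for every set chosen without knowing them.
Hence one hidden set lasts for a great many rounds.

\subsection{Motivation: Bypassing and Shared Dependencies}

The model comes from the caching of packet classification rules~\cite{KARW16,BMP17,DJPS24}.
A switch that stores a rule must also store the overlapping rules of higher priority.
A packet that matches no stored rule is sent to a controller, which is a bypass.
Prefix rules on a single field give a tree of dependencies, while rules on several fields may share their dependencies.

A bypass costs the same whether one dependency is missing or a thousand are.
A good algorithm should therefore leave out items that tend to be needed \emph{together}.
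Our results show that learning online which items go together is much harder than learning which items are needed.

\subsection{Related Work}

Sleator and Tarjan~\cite{ST85} showed that the optimal deterministic ratio for classic caching is $\Lambda=k/(k-h+1)$ when the offline cache has size $h\le k$.
The randomized ratio is $\Theta(\log k)$ for $h=k$~\cite{FKL91}, and $O(1+\log\Lambda)$ in general~\cite{You91}.

Bienkowski et al.~\cite{BMP17} introduced dependencies with bypassing on trees.
Their deterministic algorithm has ratio $O(\Lambda)$ times the height of the tree, and they give a deterministic lower bound of $\Omega(\Lambda)$.
The work closest to ours is that of Dallot et al.~\cite{DJPS24}, who treat general acyclic graphs with $h=k$.
They state the ratios $2H_{\min\{k,\ell\}}$ without bypassing and $6\sqrt{kH_{\min\{k,\ell\}}}$ with it, where $\ell$ is the size of a largest antichain and $H_i$ is the $i$-th harmonic number.
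To our knowledge, the best published randomized lower bound with bypassing is the $\Omega(\log k)$ inherited from classic caching.
File-bundle caching~\cite{QE20} and non-linear paging~\cite{DN24} also couple the items, but under different cost measures.

In technique, the closest work is the $\exp(\Omega(\sqrt{\log n}))$ lower bound of Hoppenworth, Long, Mahabadi and Tarnawski~\cite{HLMT26} for online directed Steiner network.
We take from it the idea of hiding a low-degree polynomial and revealing one fresh evaluation per round.
Their demands force the algorithm to buy a label for every point of a vector space, and the analysis proceeds by list recovery.
In caching, the algorithm only has to leave out \emph{enough} items, and these need not resemble a codeword at all.
Most of our proof deals with this freedom.
We also use the decoding of polynomials along lines, which goes back to Beaver and Feigenbaum~\cite{BF90}, and Marton's coordinate-by-coordinate coupling~\cite{Mar86}.

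\subsection{Contributions}

First, we prove that the randomized competitive ratio of dependency-aware caching with bypassing is at least
\[
2^{\Omega\left((\log k)^{1/5}/(\log\log k)^{2/5}\right)}
\]
for all sufficiently large $k$ (Theorem~\ref{thm:main}).
No limit is placed on the running time of the algorithm.
The graph is known in advance, has two layers, and has $(1+o(1))k$ items.
In particular $\ell=O(k)$, so the bound cannot be avoided by letting the ratio depend on the height of the graph, or polylogarithmically on $\ell$.
Our bound is $k^{o(1)}$, and we do not settle whether the true ratio is polynomial in $k$.

Second, we determine the ratio up to a constant factor when the online cache has enough extra space.
If $\Lambda\ge8$ and $k\ge\Lambda^\Lambda$, then no randomized algorithm is better than $\Lambda/224$-competitive, again on a two-layer graph (Theorem~\ref{thm:auglb}).
This covers $k=\lceil(1+\zeta)h\rceil$ for every fixed small $\zeta>0$ and all large $h$.
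A simple deterministic algorithm is $4\Lambda$-competitive on every acyclic graph and for all $h\le k$ (Theorem~\ref{thm:augub}).

\section{Organization}

Section~\ref{sec:prelim} fixes the model and the notation.
Section~\ref{sec:reduction} reduces both lower bounds to the construction of certain random set systems.
Section~\ref{sec:main} contains the main construction and its analysis.
Section~\ref{sec:aug} treats unequal cache sizes, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

The items are the vertices of a directed acyclic graph $G$, known in advance.
We write $T(v)$ for the set of items reachable from $v$, including $v$.
As in~\cite{DJPS24}, we require $|T(v)|\le k$.
A cache is \emph{feasible} if it has at most $k$ items and contains $T(v)$ whenever it contains $v$.

Requests to items arrive one at a time.
After seeing a request, an algorithm may move to any feasible cache, paying $1$ for each fetched item.
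If the requested item is then not cached, the request is \emph{bypassed} at cost $1$.
By \OPT we denote an optimal offline algorithm with a cache of size $h\le k$, where $h=k$ unless we say otherwise.
A randomized algorithm is \emph{$\gamma$-competitive} if, on every fixed sequence $\sigma$, its expected cost is at most $\gamma\cdot\OPT(\sigma)$ plus a constant that does not depend on $\sigma$.

Our lower bounds remain valid if items may be fetched only to serve the current request.
Indeed, an offline algorithm can postpone each fetch until it is needed, at no extra cost.

\subsection{Notation}

We write $x_+=\max\{x,0\}$.
The \emph{density} of a distribution $\mu$ on a finite set $P$ is $r(p)=|P|\,\mu(p)$.
Its \emph{divergence} is $D(\mu)=\E_p[r(p)\ln r(p)]$, where $\E_p$ is the uniform average and $0\ln0=0$.
For $X=(X_1,\dots,X_w)$ with distribution $\mu$ on $P^w$, the chain rule for entropy gives
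\begin{equation}\label{eq:chain}
D(\mu)=\sum_{j=1}^w\E\,D\bigl(\mu_j(\cdot\mid X_{<j})\bigr),
\end{equation}
where $\mu_j(\cdot\mid x_{<j})$ is the law of $X_j$ given the earlier coordinates.
We use Hoeffding's inequality~\cite{Hoe63}: a sum of $w$ independent variables, each confined to an interval of length $b$, exceeds its mean by $\eps w$ or more with probability at most $\exp(-2\eps^2w/b^2)$.

A \emph{test} on a finite set $V$ is a probability distribution $\pi$ on subsets of $V$.
The \emph{overlap} of a distribution $\mu$ on $V$ with $\pi$ is
\[
\ov(\mu,\pi)=\max\Prob[X\in R],
\]
where the maximum is over all couplings of $X\sim\mu$ and $R\sim\pi$.
If the sets $S$ in the support of $\pi$ are pairwise disjoint, then
\begin{equation}\label{eq:disjoint}
\ov(\mu,\pi)=\sum_S\min\{\mu(S),\pi(S)\}.
\end{equation}
Here $\mu(S)$ is the total mass of the elements of $S$, and $\pi(S)$ is the probability of drawing $S$.
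To attain the sum, match mass $\min\{\mu(S),\pi(S)\}$ within each $S$ and pair the rest arbitrarily.

\section{From Tests to Request Sequences}\label{sec:reduction}

A test will describe one round of requests, and $\mu$ will describe the items missing from the online cache.
We need tests that all nearly avoid one large set, although no large set chosen beforehand avoids the next test.

\begin{definition}\label{def:hard}
Let $|V|=N$, let $1\le\rho\le c\le N/2$ be integers, and let $\mathcal R$ be a family of $M$ subsets of $V$, each of size at most $N-2c$.
A random sequence $\pi_1,\dots,\pi_\rho$ of tests supported on $\mathcal R$ is \emph{$(c,\delta)$-hard} if it has the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-1/\rho$, there is a set $H\subseteq V$ of size $2c$ such that
$\Prob_{R\sim\pi_t}[R\cap H\ne\emptyset]\le1/\rho$ for all $t$.
\item[(b)] For every $t$ and every distribution $\mu$ on $V$ with $\max_x\mu(x)\le1/c$, it holds that
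\[
\E[\ov(\mu,\pi_t)\mid\pi_1,\dots,\pi_{t-1}]\ge\delta.
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reduction}
Suppose that a $(c,\delta)$-hard sequence of length $\rho$ exists.
Let $k\ge2N(N+M)$ and $(1-\frac{c}{2N})k\le h\le k$.
Then there is a two-layer graph with at most $(1+3c/N)k$ items on which no randomized algorithm is better than $\delta\rho/7$-competitive.
\end{lemma}

\begin{proof}
Let $L=\lceil k/(N-c)\rceil$, and note that $L\ge M$.
The bottom layer has $L$ copies of each element of $V$.
The top layer has one item for each $R\in\mathcal R$, which depends on all copies of all elements of $R$.
The number of items is $LN+M\le k(1+2c/N)+N+M\le(1+3c/N)k$.
Moreover,
\begin{equation}\label{eq:fits}
L(N-2c)+M\le k\Bigl(1-\frac cN\Bigr)+N+M\le k\Bigl(1-\frac c{2N}\Bigr)\le h.
\end{equation}
In particular, $|T(v)|\le k$ for every item $v$.

The input consists of independent \emph{phases}.
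Each phase draws a hard sequence and has $\rho$ \emph{rounds}.
Round $t$ requests the top item of each $R$ exactly $\lceil cL\,\pi_t(R)\rceil$ times, in a fixed order.
It has at most $cL+M\le2cL$ requests.

We first bound the offline cost.
For $|H|=2c$, let $C_H$ consist of the copies of the elements outside $H$ and the top items of the sets disjoint from $H$.
This cache is closed under dependencies, and it fits by~\eqref{eq:fits}.
The offline algorithm starts by loading an arbitrary $C_H$, at cost at most $k$.
In a phase where the set $H$ of property~(a) exists, it moves to that $C_H$ at cost at most $2cL+M\le3cL$.
It then bypasses at most $\rho(cL/\rho+M)\le2cL$ requests.
In any other phase it keeps its cache and pays at most $2cL\rho$, which happens with probability at most $1/\rho$.
Its expected cost per phase is thus at most $7cL$.

Now consider a deterministic online algorithm just before round $t$.
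Since $k\le L(N-c)$, at least $cL$ bottom items are missing from its cache.
Select $cL$ of them by a fixed rule, and let $\mu(x)$ be the fraction of the selected items that are copies of $x$.
Then $\mu(x)\le1/c$, and $\mu$ is determined by the earlier requests.

Let $\mathcal B$ be the family of sets in the support of $\pi_t$ all of whose requests in this round are bypassed.
Let $U$ be the union of the other sets in the support.
Every selected copy of an element of $U$ is fetched during the round, so the round costs at least $cL(\pi_t(\mathcal B)+\mu(U))$.
In any coupling, $X\in R$ implies that $R\in\mathcal B$ or $X\in U$.
Hence the round costs at least $cL\cdot\ov(\mu,\pi_t)$.
By property~(b), a phase costs at least $\delta\rho\,cL$ in expectation.

The claim follows by Yao's principle~\cite{Yao77}: we average over the coins of a randomized algorithm and let the number of phases tend to infinity.
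\end{proof}

\section{The Lower Bound for Equal Cache Sizes}\label{sec:main}

We first describe the idea.
We hide a two-coloring of a vector space over $\F_q$ in which parallel lines have color sums of the same parity.
The hidden distribution favors one of the colors, so the masses of the lines in a given direction, suitably scaled, are all even or all odd.
A test assigns a common probability to many of these lines.
By~\eqref{eq:disjoint}, this probability acts as a threshold at which their masses are truncated.
If the threshold has the opposite parity to the masses, the truncation removes slightly more than it otherwise would.
This gives the hidden distribution a slightly smaller overlap, while the test reveals only one bit of the coloring.

The advantage is only about $q^{-3/2}$.
The online algorithm could gain far more by giving its distribution another shape, for instance by concentrating it.
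We therefore mix in a second kind of test, tuned so that no shape is better than the hidden one for the same divergence.
Finally, we amplify the advantage by taking a product of many independent copies.

\subsection{The Construction}

Throughout this section, $q$ is a sufficiently large power of two.
Let $W$ be the smallest even integer with $W\ge\sqrt{2q\ln q}$, and set
\[
d=4q,\qquad \rho=2^q,\qquad \kappa=\frac1{4W},\qquad \eps=\frac{\kappa}{100q},\qquad w=\Bigl\lceil\frac{2\ln\rho}{\eps^2}\Bigr\rceil.
\]

\subsubsection{The hidden distribution}

Let $P=\F_q\times\F_q^d$, and write its points as $p=(p_0,p')$.
Let $g$ be a uniformly random polynomial over $\F_q$ in $d$ variables, of total degree at most $q-1$.
Let $\bar g$ be its homogeneous part of degree $q-1$.
Using the trace $\Tr\colon\F_q\to\F_2$, define
\[
\chi(p)=\Tr(p_0+g(p')),\qquad m(u)=\Tr(\bar g(u')),
\]
and regard both as integers in $\{0,1\}$.
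Because of the term $p_0$, exactly half of the points have $\chi(p)=1$.
Hence $r^*(p)=\frac12+\chi(p)$ is the density of a distribution $\mu^*$ on $P$.
Its divergence is the constant $I=\frac34\ln3-\ln2\approx0.13$.

\begin{lemma}\label{lem:lines}
Let $S=\{p+\xi u:\xi\in\F_q\}$ be a line with direction $u\ne0$.
Then $\sum_{y\in S}\chi(y)\equiv m(u)\pmod2$.
If $u'\ne0$, the $q$ bits $\chi(y)$, $y\in S$, are independent and uniform.
\end{lemma}

\begin{proof}
The sum $\sum_{\xi\in\F_q}\xi^i$ equals $0$ for $0\le i<q-1$ and equals $1$ for $i=q-1$.
The polynomial $p_0+\xi u_0+g(p'+\xi u')$ has degree at most $q-1$ in $\xi$, and its coefficient of $\xi^{q-1}$ is $\bar g(u')$.
Summing over $\xi$ and applying the trace gives the first claim.
If $u'\neq0$, the linear map $g\mapsto g(p'+\xi u')$ is onto the univariate polynomials of degree at most $q-1$.
These correspond bijectively to the functions $\F_q\to\F_q$, which gives the second claim.
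\end{proof}

\subsubsection{A scalar inequality}

The next lemma tunes the second kind of test.
The function
\[
\psi(r)=\kappa\,(\min\{r,5\}-1)^2+(r-5)_+
\]
will bound what the algorithm gains on the lines from a point of density $r$.

\begin{lemma}\label{lem:scalar}
Let $\Delta=\ln3-2\kappa$.
There are $\theta_0\in(\frac12,\frac32)$ and an affine function $A$ such that
\[
\Delta\min\{r,\theta_0\}-\psi(r)\ \ge\ A(r)-r\ln r\qquad\text{for all }r\ge0,
\]
with equality for $r=\frac12$ and $r=\frac32$.
\end{lemma}

\begin{proof}
The function $F(r)=r\ln r-\psi(r)$ is strictly convex on $[0,5]$, since $F''(r)=1/r-2\kappa>0$ in the interior.
Its tangents $A_-$ at $\frac12$ and $A_+$ at $\frac32$ have slopes $1-\ln2+\kappa$ and $1+\ln\frac32-\kappa$.
The slopes differ by $\Delta$, and the tangents meet at some $\theta_0\in(\frac12,\frac32)$.
For $r>5$ we have $F'(r)=\ln r>1+\ln\frac32$, which exceeds both slopes.
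Therefore, for all $r\ge0$,
\[
F(r)\ge\max\{A_-(r),A_+(r)\}=A_+(r)+\Delta\theta_0-\Delta\min\{r,\theta_0\},
\]
with equality at the two points of tangency.
Take $A=A_++\Delta\theta_0$.
\end{proof}

We fix three more constants:
\[
\lambda=\frac1{2(1+\Delta)}\in\Bigl(\frac15,\frac14\Bigr),\qquad
b=q+\frac{1-W-\kappa}4,\qquad
\beta=\lambda\Bigl(\frac bq+A(1)-I\Bigr).
\]

\subsubsection{Probes}

A \emph{probe} for $g$ is a random test $\nu$ on $P$, drawn as follows with fresh independent coins.
\begin{enumerate}
\item Choose a uniform direction $u\in P\setminus\{0\}$ and a uniform odd integer $a\in[-W,W]$. Let $m=m(u)$.
\item With probability $\Delta/(1+\Delta)$, let the \emph{blocks} be the singletons of $P$, and let $\theta=\theta_0$.
Otherwise, let the blocks be the $|P|/q$ lines with direction $u$, and let $\theta=q+m+a$.
\item Select a uniformly random half of the blocks.
The test $\nu$ gives probability $\theta/|P|$ to each selected block, and the remaining probability to the empty set.
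\end{enumerate}
This is a valid test, as $\theta$ is positive and at most twice the size of a block.
An \emph{ideal probe} is drawn in the same way, except that $m$ is an independent uniform bit.

Let $\mu$ have density $r$, and write $z_S=\sum_{p\in S}r(p)$.
Suppose that $\mu$ is independent of the coins of the probe; it may depend on $g$.
Averaging~\eqref{eq:disjoint} over steps 2 and 3 gives, for real and ideal probes alike,
\begin{equation}\label{eq:probe}
\E\ov(\mu,\nu)=\lambda\Bigl(\Delta\,\E\min\{r(p),\theta_0\}+\frac1q\,\E\min\{z_S,\,q+m+a\}\Bigr),
\end{equation}
where $p$ is a uniform point and $S$ is a uniform line with direction $u$.

\subsubsection{The sequence of tests}

Let $V=P^w$, $N=|V|$ and $c=\lfloor\frac14Ne^{-(I+2\eps)w}\rfloor$.
For large $q$ we have
\begin{equation}\label{eq:c}
\rho\le c\le N/4\qquad\text{and}\qquad\ln(N/c)\le(I+2\eps)w+\ln8\le(I+3\eps)w.
\end{equation}
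For a tuple $Y=(Y_1,\dots,Y_w)$ in which each $Y_j\subseteq P$ is empty, a singleton or a line, define
\[
R(Y)=\bigl\{x\in V:\ |\{j:x_j\in Y_j\}|>(\beta-2\eps)w\bigr\}.
\]
Let $\mathcal R$ be the family of all these sets.
There are at most $|P|^2$ choices for each $Y_j$, so $M\le N^2$.

Draw independent polynomials $g_1,\dots,g_w$, with hidden distributions $\mu^*_j$ and densities $r_j^*$.
For each round $t\le\rho$ and each $j\le w$, draw a probe $\nu_{t,j}$ for $g_j$.
The test $\pi_t$ is the law of $R(Y)$, where the $Y_j\sim\nu_{t,j}$ are independent.
We will show that $\pi_1,\dots,\pi_\rho$ is $(c,\eps)$-hard.

\subsection{Analysis of a Single Probe}

We compare the integer thresholds with continuous ones.
Let $\Theta_s$ be uniform on the interval $[s-W,s+W]$.
Then $\E|z-\Theta_s|$ equals $(W^2+(z-s)^2)/(2W)$ if $|z-s|\le W$, and equals $|z-s|$ otherwise.
Since $2\min\{z,\theta\}=z+\theta-|z-\theta|$, for all real $z$ and $s$ we get
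\begin{equation}\label{eq:smooth}
\E\min\{z,\Theta_s\}=\frac{z+s}2-\frac W4-\kappa(z-s)^2+\kappa\,(|z-s|-W)_+^2.
\end{equation}
Apart from the last term, which is nonnegative, this is quadratic in $z$.
This is why pairwise statistics of a random line suffice to control an arbitrary distribution.

\begin{lemma}\label{lem:ideal}
For every fixed distribution $\mu$ on $P$ and an ideal probe $\nu$, it holds that
\[
\E\ov(\mu,\nu)\ge\beta-\lambda\,(D(\mu)-I).
\]
\end{lemma}

\begin{proof}
In an ideal probe, $q+m+a$ is independent of $S$ and uniform on the integers $q-W+1,\dots,q+W$.
These are the midpoints of the unit intervals that partition the range of $\Theta_{q+1/2}$.
As $\min\{z,\theta\}$ is concave in $\theta$, Jensen's inequality and~\eqref{eq:smooth} give, for every real $z$,
\begin{equation}\label{eq:quad}
\E\min\{z,q+m+a\}\ge\frac{z+q+\frac12}2-\frac W4-\kappa\Bigl(z-q-\frac12\Bigr)^2.
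\end{equation}

Let $r$ be the density of $\mu$, let $\tilde r=\min\{r,5\}$, and let $\omega=\E_p(r(p)-5)_+$.
Define $\tilde z_S=q\omega+\sum_{p\in S}\tilde r(p)$.
Then $z_S\ge\tilde z_S-q\omega$ and $\E\tilde z_S=q$.
The line $S$ is uniform among all lines.
So a random pair of distinct points of $S$ is a uniform pair of distinct points of $P$, and the values of $\tilde r$ on such a pair have nonpositive covariance.
Hence
\[
\Var(\tilde z_S)\le q\Var_p(\tilde r(p))\le q\,\E_p(\tilde r(p)-1)^2.
\]
Applying~\eqref{eq:quad} to $\tilde z_S$, we obtain
\[
\E\min\{z_S,q+m+a\}\ge b-\kappa\Var(\tilde z_S)-q\omega\ge b-q\,\E_p\psi(r(p)).
\]
We substitute this into~\eqref{eq:probe}, and use Lemma~\ref{lem:scalar} together with $\E_pr(p)=1$:
\[
\E\ov(\mu,\nu)\ge\lambda\Bigl(\frac bq+\E_p\bigl[\Delta\min\{r(p),\theta_0\}-\psi(r(p))\bigr]\Bigr)
\ge\lambda\Bigl(\frac bq+A(1)-D(\mu)\Bigr).
\]
By the definition of $\beta$, this is the claim.
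\end{proof}

Thus every fixed distribution of divergence $I$ has expected overlap at least $\beta$ with an ideal probe.
Against a real probe, the hidden distribution does better.

\begin{lemma}\label{lem:hidden}
For a random $g$ and a probe $\nu$ for $g$, it holds that $\E\ov(\mu^*,\nu)\le\beta-4\eps$.
\end{lemma}

\begin{proof}
Write $z=z_S=q/2+\sum_{p\in S}\chi(p)$ and $s=q+m$.
By Lemma~\ref{lem:lines}, and since $4$ divides $q$, the difference $z-s$ is an even integer.
The intervals $[s+a-1,s+a+1]$, for odd $a\in[-W,W]$, partition the range of $\Theta_s$.
None of them has $z$ in its interior, so $\theta\mapsto\min\{z,\theta\}$ is affine on each.
Therefore, for fixed $g$, $u$ and $S$,
\[
\E_a\min\{z,s+a\}=\E\min\{z,\Theta_s\}.
\]

Now fix $u$ with $u'\ne0$, fix $S$, and average~\eqref{eq:smooth} over $g$.
By Lemma~\ref{lem:lines}, $z-q$ is a sum of $q$ independent uniform values $\pm\frac12$.
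The parity $m$ is a uniform bit, independent of any single one of these values.
Hence $\E[(z-q)m]=0$, and
\[
\E\,\frac{z+s}2=q+\frac14,\qquad\E(z-s)^2=\frac q4+\frac12.
\]
If $|z-s|>W$ then $|z-q|\ge W$, which has probability at most $2e^{-2W^2/q}\le2q^{-4}$.
As $|z-s|\le q$, the last term of~\eqref{eq:smooth} has mean at most $2\kappa q^{-2}$.

The case $u'=0$ has probability at most $q^{-d}$, and the minimum always lies in $[0,2q]$.
Altogether, for large $q$,
\[
\E\min\{z_S,q+m+a\}\le b-\frac{\kappa q}4-\frac\kappa4+\frac{2\kappa}{q^2}+2q^{1-d}\le b-\frac{\kappa q}4-\frac\kappa5.
\]
The density $r^*$ takes only the values $\frac12$ and $\frac32$.
At both, $\psi$ equals $\kappa/4$ and Lemma~\ref{lem:scalar} holds with equality.
So~\eqref{eq:probe} gives
\[
\E\ov(\mu^*,\nu)\le\lambda\Bigl(\frac bq+A(1)-I-\frac{\kappa}{5q}\Bigr)\le\beta-\frac{\kappa}{25q}=\beta-4\eps.\qedhere
\]
\end{proof}

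It remains to show that real probes look ideal to an observer of the past.
The \emph{history} before round $t$ consists of the coins of all probes of earlier rounds, together with the values $\bar g_j(u')$ that these probes used.
It determines $\pi_1,\dots,\pi_{t-1}$.
The counting step below is a simple variant of the closure bound of Nie and Wang~\cite{NW15}.

\begin{lemma}\label{lem:fresh}
Given any history before round $t\le\rho$, the law of $\nu_{t,j}$ is within total variation distance $5\cdot2^{-q}$ of the law of an ideal probe.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the space of homogeneous polynomials of degree $q-1$ in $d$ variables.
Its dimension $K$ is at least $\binom{4q}{q-1}\ge4^{q-1}$.
For $v\in\F_q^d$, let $e_v$ be the functional on $\mathcal G$ that evaluates at $v$.
A nonzero polynomial of degree less than $q$ does not vanish everywhere.
So there are nonzero $v_1,\dots,v_K$ such that $e_{v_1},\dots,e_{v_K}$ is a basis of the dual space.

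The history fixes the values of $\bar g_j$ on a space $E$ of functionals with $\dim E<\rho$.
Subject to these values, $\bar g_j$ is uniform.
For any invertible matrix $Q$, the functionals $e_{Qv_i}$ again form a basis, so fewer than $\rho$ of them lie in $E$.
If $Q$ is uniformly random, each $Qv_i$ is a uniform nonzero vector.
Hence a uniform nonzero $v$ has $e_v\in E$ with probability at most $\rho/K\le4\cdot2^{-q}$.

The direction $u$ of the new probe has $u'=0$ with probability at most $q^{-d}\le2^{-q}$.
So $e_{u'}\notin E$, except with probability $5\cdot2^{-q}$.
In that case $\bar g_j(u')$ is uniform given the history and the coins of the new probe, and so is the bit $m$.
\end{proof}

\subsection{Proof of the Lower Bound}

\subsubsection{A cheap set for the offline algorithm}

\begin{lemma}\label{lem:a}
The sequence $\pi_1,\dots,\pi_\rho$ has property~(a) of Definition~\ref{def:hard}.
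\end{lemma}

\begin{proof}
Call a selected block $S$ of $\nu_{t,j}$ \emph{light} if $\mu_j^*(S)\le\nu_{t,j}(S)$, and \emph{heavy} otherwise.
Let $U_{t,j}$ be the union of the light blocks, and let $\mathcal B_{t,j}$ be the family of heavy blocks.
The numbers $\alpha_1=\E\,\mu^*_j(U_{t,j})$ and $\alpha_2=\E\,\nu_{t,j}(\mathcal B_{t,j})$ do not depend on $t$ or $j$.
By~\eqref{eq:disjoint} and Lemma~\ref{lem:hidden}, we have $\alpha_1+\alpha_2\le\beta-4\eps$.

Let $H^*$ be the set of all $x\in V$ such that
\[
\sum_j\ln r_j^*(x_j)\le(I+2\eps)w
\qquad\text{and}\qquad
|\{j:x_j\in U_{t,j}\}|\le(\alpha_1+\eps)w\ \text{ for all }t.
\]
Call a tuple $Y$ drawn in round $t$ \emph{typical} if $|\{j:Y_j\in\mathcal B_{t,j}\}|\le(\alpha_2+\eps)w$.
If $x_j\in Y_j$, then $x_j\in U_{t,j}$ or $Y_j\in\mathcal B_{t,j}$.
For $x\in H^*$ and typical $Y$, this leaves at most $(\beta-2\eps)w$ indices with $x_j\in Y_j$.
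Thus $R(Y)$ is disjoint from $H^*$ whenever $Y$ is typical.

Fix $t$, and consider the joint experiment that draws the polynomials, the probes, the tuple $Y$ and a point $X\sim\mu_1^*\times\dots\times\mu_w^*$.
Its $w$ coordinates are independent.
By Hoeffding's inequality, $Y$ is atypical with probability at most $e^{-2\eps^2w}\le\rho^{-4}$.
The same bound applies to the event that $X$ violates any given one of the $\rho+1$ conditions defining $H^*$.
For the first condition, we use that $\ln r_j^*(X_j)$ has mean $I$ and a range of length $\ln3<2$.

We now apply Markov's inequality over the choice of polynomials and probes.
Except with probability $\rho\cdot\rho\cdot\rho^{-4}$, the atypical tuples have mass at most $1/\rho$ in every round.
Except with probability $2(\rho+1)\rho^{-4}$, the set $H^*$ has mass at least $\frac12$ under $\mu_1^*\times\dots\times\mu_w^*$.
The two exceptions together have probability at most $1/\rho$.
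Each point of $H^*$ has mass at most $e^{(I+2\eps)w}/N$, so outside the exceptions $|H^*|\ge2c$.
Any $2c$ points of $H^*$ form the required set $H$.
\end{proof}

\subsubsection{A lower bound for any online choice}

\begin{lemma}\label{lem:b}
The sequence $\pi_1,\dots,\pi_\rho$ has property~(b) of Definition~\ref{def:hard} with $\delta=\eps$.
\end{lemma}

\begin{proof}
Fix a history before round $t$, and a distribution $\mu$ on $V$ with $\max_x\mu(x)\le1/c$.
By~\eqref{eq:c}, $D(\mu)\le\ln(N/c)\le(I+3\eps)w$.

Given the probes of round $t$, we build a coupling one coordinate at a time, following Marton~\cite{Mar86}.
Having drawn $X_{<j}$ and $Y_{<j}$, we draw $(X_j,Y_j)$ from a coupling that attains $\ov(\mu_j(\cdot\mid X_{<j}),\nu_{t,j})$.
Then $X\sim\mu$, whatever the probes are.
The conditional law of $Y_j$ is always $\nu_{t,j}$, so the $Y_j$ are independent and $R(Y)\sim\pi_t$.
Given the probes, the number $Z=|\{j:X_j\in Y_j\}|$ has mean
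\[
\sum_{j=1}^w\ \sum_{x_{<j}}\Prob[X_{<j}=x_{<j}]\cdot\ov\bigl(\mu_j(\cdot\mid x_{<j}),\nu_{t,j}\bigr).
\]
The weights and the conditional laws in this sum depend only on $\mu$.
We may therefore average over the probes term by term, using Lemmas~\ref{lem:ideal} and~\ref{lem:fresh} and the fact that overlaps lie in $[0,1]$.
With~\eqref{eq:chain}, this gives
\[
\E Z\ge(\beta-5\cdot2^{-q})w-\lambda\,(D(\mu)-Iw)\ge\Bigl(\beta-5\cdot2^{-q}-\frac{3\eps}4\Bigr)w\ge(\beta-\eps)w.
\]
Overlaps are nonnegative, so Lemma~\ref{lem:hidden} implies $\beta\ge4\eps$.
We always have $Z\le w$, and $Z\le(\beta-2\eps)w$ unless $X\in R(Y)$.
Hence $\E Z\le(\beta-2\eps)w+w\,\Prob[X\in R(Y)]$.
We conclude that $\E\ov(\mu,\pi_t)\ge\Prob[X\in R(Y)]\ge\eps$.
Averaging over the histories consistent with $\pi_1,\dots,\pi_{t-1}$ gives property~(b).
\end{proof}

\subsubsection{Bounding the competitive ratio}

\begin{theorem}\label{thm:main}
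For every sufficiently large $k$, there is a two-layer dependency graph with at most $(1+o(1))k$ items on which every randomized algorithm for dependency-aware caching with bypassing has competitive ratio at least
\[
2^{\Omega\left((\log k)^{1/5}/(\log\log k)^{2/5}\right)}
\]
against the oblivious adversary.
\end{theorem}

\begin{proof}
We first check the size of the sets in $\mathcal R$.
For a uniform $x\in V$, the expected number of indices with $x_j\in Y_j$ is at most $wq^{-d}$.
Since $\beta-2\eps\ge2\eps$, Markov's inequality gives $|R(Y)|\le Nq^{-d}/(2\eps)\le N/2\le N-2c$.
Together with~\eqref{eq:c} and Lemmas~\ref{lem:a} and~\ref{lem:b}, this shows that the sequence is $(c,\eps)$-hard.

As $M\le N^2$, Lemma~\ref{lem:reduction} applies to every $k\ge4N^3$.
We have $1/\eps=O(q^{3/2}\sqrt{\log q})$, so the resulting lower bound $\eps\rho/7$ is $2^{\Omega(q)}$.
Furthermore, $w=O(q^4\log q)$ and
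\[
\ln(4N^3)=\ln4+3w(d+1)\ln q\le Cq^5\ln^2q
\]
for an absolute constant $C$.
Given $k$, let $q$ be the largest power of two with $Cq^5\ln^2q\le\ln k$.
Then $q=\Omega((\log k)^{1/5}/(\log\log k)^{2/5})$.
Finally, $c/N\le e^{-Iw}$ tends to zero, which bounds the number of items.
\end{proof}

\section{Unequal Cache Sizes}\label{sec:aug}

We now let \OPT have a cache of size $h\le k$, and write $\Lambda=k/(k-h+1)$.
Bypassing is still allowed.
When $k$ is much larger than $\Lambda$, hiding a hyperplane is enough for a tight bound.

\subsection{A Lower Bound for Randomized Algorithms}

\begin{theorem}\label{thm:auglb}
If $\Lambda\ge8$ and $k\ge\Lambda^\Lambda$, then there is a two-layer dependency graph on which no randomized algorithm is better than $\Lambda/224$-competitive against the oblivious adversary.
\end{theorem}

\begin{proof}
Let $q\ge2$ be the power of two with $\Lambda/8<q\le\Lambda/4$.
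Let $V=\F_q^{q+1}$, $c=q^q/2$ and $\rho=q$, and let $\mathcal R$ be the family of all lines.
Then $\rho\le c$, each line has $q\le N-2c$ points, and $M\le N^2$.
Choose independent uniform nonzero directions $u_1,\dots,u_q$.
Let $\pi_t$ be uniform on the $q^q$ lines with direction $u_t$.

Some linear hyperplane $H$ contains all $q$ directions.
It has $2c$ points, and it meets exactly a $1/q$ fraction of the lines in each of these directions.
This is property~(a).

For property~(b), fix $\mu$ with $\max_x\mu(x)\le1/c$.
Let $z=q^q\mu(S)$, where $u_t$ and then $S\sim\pi_t$ are random.
Then $\E z=1$.
Two distinct points lie on a common line with direction $u_t$ with probability $(q-1)/(N-1)\le q^{-q}$.
Hence
\[
\E z^2=q^q\,\E\sum_S\mu(S)^2\le q^q\Bigl(\frac1c+q^{-q}\Bigr)=3,
\]
where the sum is over the lines with direction $u_t$.
By~\eqref{eq:disjoint}, $\E\ov(\mu,\pi_t)=\E\min\{z,1\}\ge\E[z-z^2/4]\ge\frac14$.
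So the sequence is $(c,\frac14)$-hard.

Finally, $2N(N+M)\le4q^{3q+3}\le(4q)^{4q}\le k$, and $h>(1-\frac1\Lambda)k\ge(1-\frac1{4q})k=(1-\frac c{2N})k$.
Lemma~\ref{lem:reduction} gives the lower bound $q/28>\Lambda/224$.
\end{proof}

\subsection{A Matching Deterministic Algorithm}

The algorithm \Step combines the classic Flush-When-Full rule with the idea, used in~\cite{DJPS24}, of fetching a single dependency per miss.
It starts by emptying its cache, and it acts only on a \emph{miss}, that is, a request to an uncached item $v$.
If the cache is full, it first evicts everything.
It then fetches one uncached item of $T(v)$ whose dependencies are all cached; such an item exists because $G$ is acyclic.
If $v$ is still uncached, it bypasses the request.

\begin{theorem}\label{thm:augub}
For all $h\le k$ and every dependency graph, \Step is $4\Lambda$-competitive.
\end{theorem}

\begin{proof}
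Start a new phase at each flush.
A phase has at most $k$ misses and costs at most $2k$.

Consider a phase other than the last.
Its $k$ misses fetch distinct items $y_1,\dots,y_k$.
The first miss of the next phase requests an item $y_{k+1}$ different from all of them.
Consider the window of requests from the first to the last of these $k+1$ misses.
At the $i$-th miss, \OPT either bypasses the request or holds $y_i$.
At most $h$ of the items $y_i$ are in its cache just before the window, so it pays at least $k+1-h$ within the window.
Each request belongs to at most two windows.
Hence \Step pays at most $4\Lambda\cdot\OPT(\sigma)+2k$.
\end{proof}

\section{Conclusions and Future Directions}

Dependencies and bypassing together force a randomized competitive ratio of at least $2^{(\log k)^{1/5-o(1)}}$.
If the online cache is larger by a fixed factor and both caches are large enough, randomization improves the ratio by at most an absolute constant factor.

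The main open question is whether the ratio for equal cache sizes is $k^{\Omega(1)}$ or $k^{o(1)}$.
In our construction, $\log k$ is about $q^5$ for a ratio of $2^{\Omega(q)}$.
One factor $q$ pays for naming a point of $P$, three pay for the small advantage of a probe, and one pays for the error probability $2^{-\Omega(q)}$.
Codes that are decodable from fewer positions, or probes with a larger advantage, might improve the exponent.
It would also be useful to know which classes of graphs arising from real rule sets avoid the lower bound.

\end{document}
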